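# Optimization Oracles Close Only Half of the Distributed Linear-Bandit Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed adversarial linear bandits, the regret caused by communication need not depend on the dimension $d$. The known algorithm with this property stores a weight for each of the $K$ actions. Large action sets, however, are usually accessible only through a linear optimization oracle.

We determine the minimax regret under oracle access. Take $N$ agents on any network of diameter $D$, with $6d^2\le K\le e^d$ and horizon $T\ge d^3/N$. With polynomially many oracle calls, the optimal per-agent regret is

$$\widetilde\Theta\left(\min\left\{T,\ \sqrt{\left(D\sqrt{d\log K}+\frac{d\log K}{N}\right)T}\right\}\right).$$

The dimension therefore returns to the communication term, with exponent $1/4$.

The lower bound applies even to one learner with full information. There are sets of $O(d^2)$ actions on which matching exponential weights takes $\exp(\widetilde\Omega(d))$ oracle calls. If injective one-way functions exist, a polynomial gap remains when the learner is given the code of the optimizer. The upper bound follows a perturbed leader whose Gaussian covariance solves a convex program. It sends $O(d)$ scalars per message.

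## 1 Introduction

Consider $N$ agents who choose among $K$ actions in $\mathbb R^d$. Each observes its own linear loss at the action it plays, talks to its neighbors, and competes with the best action for the network's average loss. Let $B$ be the time needed to average a vector over the network. Qiu et al. (2026) proved regret $\widetilde O(\sqrt{d(B+1/N)T\log K})$. Dewasurendra (2026) pooled exploration across agents and obtained

$$\widetilde O\left(\sqrt{(B+d/N)\,T\log K}\right).\tag{1}$$

This removes a factor $\sqrt d$ from the communication term and is statistically optimal.

Both algorithms enumerate the actions, and the second paper explicitly leaves oracle efficiency aside. Since Kalai and Vempala (2005), the standard substitute for enumeration has been an oracle that maximizes linear functions over the action set. Can an oracle-efficient algorithm attain (1)?

It cannot. The bandit term of (1) survives, but the communication term becomes

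$$(d\log K)^{1/4}\sqrt{BT}.\tag{2}$$

This is the geometric mean of $\sqrt{BT\log K}$ and $\sqrt{dBT}$. Adding agents helps until $N\approx\sqrt{d\log K}/B$. With an explicit list of actions, it helps until $N\approx d/B$.

The obstruction is geometric. A polytope with few vertices can contain a chain of about $\sqrt d$ layers, each invisible to the oracle until the adversary reveals a new loss direction. The learner must then pay separately for every layer.

**Contributions.**

- We prove that (2), with $B$ replaced by the diameter, is a lower bound up to logarithmic factors on every network (Theorem 3). It allows full information, unlimited messages, and unlimited computation between calls. It degrades only with the logarithm of the number of calls.
- Under a standard cryptographic assumption, we prove a polynomial gap for action sets with a public polynomial-time optimizer (Theorem 4).
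- We give a matching oracle-efficient algorithm for bandit feedback (Theorem 10).
- As a special case, oracle-efficient online linear optimization over $K$ points with losses in $[-1,1]$ has minimax regret $\widetilde\Theta((d\log K)^{1/4}\sqrt T)$, capped at $T$ (Corollary 12).

**Related work.** Hazan and Koren (2016) show that learning with $K$ experts takes $\widetilde\Omega(\sqrt K)$ time even with an optimization oracle. The standard linear representation of their problem has dimension $K$, so this does not exclude algorithms polynomial in $d$. Gatmiry et al. (2024) construct near-optimal regularizers for general action sets in time exponential in $d$.

Efficient single-agent linear bandit algorithms include those of Hazan and Karnin (2016) and Ito et al. (2019), with regret $\widetilde O(d\sqrt T)$ and $\widetilde O(d^{3/2}\sqrt T)$. Wei (2026) obtains $\sqrt T$ regret on general action sets by following a perturbed leader. With feedback delayed by $B$ rounds, Ito et al. (2020) obtain $\widetilde O(\sqrt{d(d+B)T})$.

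Several of our tools have earlier sources. The block protocol is that of Qiu et al. (2026). Stabilizing the pooled estimate through Bernstein's inequality is the idea of Dewasurendra (2026). Gaussian smoothing of the leader follows Abernethy et al. (2014) and Cohen and Hazan (2015), and a factor $d^{1/4}$ also arises in randomized smoothing (Duchi et al., 2012). Our covariance program has the form used in Gaussian variational inference (Challis and Barber, 2013). Hiding random directions in a chain is inspired by lower bounds for parallel optimization (Nemirovski, 1994; Bubeck et al., 2019). Blum (1994) used a cryptographic chain to separate offline from online learning.

Table 1: Leading terms of per-agent regret. One can take $B=2D$.

| Result | Regret up to logs | Access to actions |
|---|---|---|
| Qiu et al. | $\sqrt{d(B+1/N)T\log K}$ | full list |
| Dewasurendra | $\sqrt{(B+d/N)T\log K}$ | full list |
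| Upper bound here | $\sqrt{(B\sqrt{d\log K}+d\log K/N)T}$ | polynomially many calls |
| Lower bound here | $\sqrt{(D\sqrt{d\log K}+d\log K/N)T}$ | polynomially many calls |

In our bounds, tildes hide logarithms of $d$, $N$, $T$, and $\log K$. They do not hide powers of $\log K$.

## 2 Problem and Algorithm

The agents are the vertices of a connected graph. Let $D$ be its diameter, with $D=1$ when $N=1$. The action set $\mathcal A\subset\mathbb R^d$ has at most $K$ points, where $K\ge3$. Write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and

$$h(x)=\max_{a\in\mathcal A}\langle a,x\rangle,\qquad \|\theta\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,\theta\rangle|,\qquad M(p)=\mathbb E_{a\sim p}\,aa^\top .$$

The letters $c$ and $C$ denote positive numerical constants.

An oblivious adversary fixes vectors $\theta_t(i)$ with $\|\theta_t(i)\|_{\mathcal A}\le1$. In round $t$, agent $i$ plays $A_t(i)\in\mathcal A$, observes $\langle A_t(i),\theta_t(i)\rangle$, and then exchanges messages with its neighbors. Under *full information* it observes $\theta_t(i)$ instead. With $\bar\theta_t=N^{-1}\sum_i\theta_t(i)$, the regret is

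$$\mathrm{Reg}_T=\max_i\max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle A_t(i)-a,\bar\theta_t\rangle .$$

The agents know $d$, $K$, $T$, and the graph. They are not given $\mathcal A$. They may call an oracle that maps $x$ to the lexicographically largest maximizer $a(x)$ of $\langle a,x\rangle$ over $\mathcal A$. An algorithm is *oracle-efficient* if it uses $\mathrm{poly}(d,\log K,N,T)$ calls and real-arithmetic operations. We count Gaussian sampling and eigendecomposition as polynomial-time primitives.

For upper bounds we assume that $\mathcal A$ spans $\mathbb R^d$, since its span can be found with $2d$ calls. Put

$$w=3\sqrt{8d\log(8K)},\qquad P=dNTw,\qquad L=\log P .$$

The agents share the output of one preprocessing step, analyzed in Appendix A.

**Lemma 1 (Gaussian design).** *An oracle-efficient procedure returns a distribution $\pi$ on $O(d\log 2d)$ actions with $M(\pi)\succ0$. Change coordinates so that $M(\pi)=I$. With probability at least $1-1/T$,*

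$$\mathbb E\|G\|_{\mathcal A}\le w,\qquad |a|\le w\ \text{ for all }a\in\mathcal A,\qquad |\theta|\le\|\theta\|_{\mathcal A}\ \text{ for all }\theta.\tag{3}$$

The upper bounds use these coordinates and assume (3). Its failure adds at most $2$ to the regret.

Fix large numerical constants $C_0$ and $C_1$. Call $B$ an *averaging time* if $B$ rounds of $O(d)$-scalar messages give every agent the average of $N$ local vectors, with error at most $P^{-C_1}$ times their largest norm. Summation along a breadth-first tree gives $B=2D$. Accelerated gossip with spectral gap $\rho$ gives $B=O(\rho^{-1/2}L)$ (Qiu et al., 2026). Set

$$R=C_0\left[\sqrt{T\left(Bw+\frac{d\log K}{N}\right)}+B\log K+\frac{L^3d^2}{N}\right].\tag{4}$$

If $R>T/2$, the agents play any fixed action. Otherwise they use

$$\sigma=R/w,\qquad\lambda=R/d,\qquad\beta=R/T,\qquad\varepsilon=\sqrt{\beta/d}.$$

For symmetric matrices $S\succeq\sigma I$, define

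$$F_S(x)=\mathbb E\,h(x+SG),\qquad U(x,S)=F_S(x)+\varepsilon\operatorname{tr}S-\lambda\log\det(S/\sigma),\qquad \Phi(x)=\min_{S\succeq\sigma I}U(x,S).\tag{5}$$

The function $U$ is strictly convex in $S$, and one oracle call gives an unbiased gradient.

**Block protocol.** Time is divided into blocks of length $B$. Each agent stores two vectors, initially zero, one for odd and one for even blocks. Let $x_i$ be agent $i$'s vector for the current parity.

1. The agent approximately minimizes $U(x_i,\cdot)$ with $P^{C_1}$ stochastic gradient steps, obtaining $S_i$ (Appendix B).
2. It draws $P^{C_1}$ independent copies of $a(x_i+S_iG)$. With $q_i$ their empirical distribution, it sets $p_i=(1-\beta)q_i+\beta\pi$.
3. In each round of the block, it draws $A_t(i)\sim p_i$ independently and forms
$$\widehat\theta_t(i)=M(p_i)^{-1}A_t(i)\,\langle A_t(i),\theta_t(i)\rangle .$$
4. During the next block, the network averages the local sums of these estimates. The agent subtracts its copy of the average from $x_i$.

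The agent knows $M(p_i)$ exactly, so the estimates are unbiased whatever the accuracy of the first two steps. Since $M(p_i)\succeq\beta I$ and $\beta\ge1/T$,

$$\|\widehat\theta_t(i)\|_{\mathcal A}\le w^2/\beta\le P^2.\tag{6}$$

## 3 A Few Actions Can Hide From the Oracle

Fix vectors $u_1,\dots,u_\ell\in\{\pm1\}^n$ and signs $s_1,\dots,s_\ell$. Let $y_j=n^{-1}\sum_{r\le j}s_ru_r$, with $y_0=0$. Define the layers

$$\mathcal L_0=\{\pm e_k:k\in[n]\},\qquad \mathcal L_j=\left\{y_{j-1}\pm\frac{u_j}{n}\pm\Big(1-\frac j\ell\Big)e_k:k\in[n]\right\}\quad(1\le j\le\ell),\tag{7}$$

where the two signs vary independently. We call their union a *chain*. It has at most $6n\ell$ points and contains $y_\ell$.

Layer $j$ offers both signs of $u_j$ and does not depend on $s_j$. Only deeper layers show which sign continues. The shrinking cross-polytopes keep those layers out of view.

**Lemma 2 (Hidden layers).**

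*(a) If $j\ge1$ and $|\langle u_j,x\rangle|<n\|x\|_\infty/\ell$, then no point of $\mathcal L_j$ maximizes $\langle\cdot,x\rangle$ over the chain.*

*(b) Suppose $|\langle u_r,u_j\rangle|\le n/(2\ell)$ whenever $r\ne j$. Then, for every $j$, $|\langle a,u_j\rangle|\le3$ on the chain and $s_j\langle y_\ell,u_j\rangle\ge1/2$.*

*Proof.* The maximum of $\langle\cdot,x\rangle$ over $\mathcal L_j$ equals

$$\langle y_{j-1},x\rangle+|\langle u_j,x\rangle|/n+(1-j/\ell)\|x\|_\infty .$$

The maximum over $\mathcal L_{j-1}$ is at least $\langle y_{j-1},x\rangle+(1-(j-1)/\ell)\|x\|_\infty$. This is strictly larger under the hypothesis of (a).

For (b), expand $\langle a,u_j\rangle$ using (7). The term $\pm u_j/n$, if present, contributes $\pm1$. The other vectors $u_r$ contribute at most $1/2$ in absolute value. The coordinate vector contributes at most $1$ in absolute value, and it is absent from $y_\ell$. $\square$

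**Theorem 3 (Oracle lower bound).** *Let $6d^2\le K\le e^d$ and fix any connected graph. Consider a randomized algorithm that makes at most $Q\ge1$ oracle calls in total. It may use full information, shared randomness, and unlimited messages. There are a set of at most $K$ actions in $\mathbb R^d$ and an oblivious loss sequence for which*

$$\mathrm{Reg}_T\ge c\min\left\{T,\ \left(\frac{d\log K}{\log d\,\log(dQT)}\right)^{1/4}\sqrt{DT}\right\}.\tag{8}$$

*Proof.* Set

$$m=\left\lfloor\frac{\log K}{\log(6d^2)}\right\rfloor,\quad n=\lfloor d/m\rfloor,\quad q=\log(1000\,dQT),\quad \ell=\max\left\{1,\left\lfloor\sqrt{n/(8q)}\right\rfloor\right\}.$$

Then $m\ge1$, $n\ge2$, $m\ell^2\le d$, and $m\ell\ge\frac18\sqrt{md/q}$.

*The instance.* Let $\mathcal A$ be the product of $m$ chains on disjoint groups of $n$ coordinates, with unused coordinates set to zero. It has at most $(6d^2)^m\le K$ points. All $m\ell$ vectors $u$ are independent and uniform. The signs are chosen below.

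Put $\tau=\min\{\lceil D/2\rceil,T\}$. If $N\ge2$, every agent is at distance at least $\tau$ from one endpoint of a diameter. Hence some agent $i_0$ is at distance at least $\tau$ from every member of a set $V$ of at least $N/2$ agents. If $N=1$, take $V=\{i_0\}$.

List the $m\ell$ vectors chain by chain, in layer order. Give each of the first $E=\min\{m\ell,\lfloor T/\tau\rfloor\}$ vectors an epoch. An epoch consists of $\lfloor T/(E\tau)\rfloor$ segments of $\tau$ rounds, and each segment has an independent fair sign $\zeta$. During a segment in the epoch of $u$, agents in $V$ have loss vector $\zeta u/3$, placed in the coordinates of its chain. All other losses are zero.

Let $\Xi_u$ be the sum of the segment signs in the epoch of $u$. Choose the sign $s$ attached to $u$ so that $s\,\Xi_u=-|\Xi_u|$. Use $s=1$ if $\Xi_u=0$ or $u$ has no epoch. Everything is drawn before play begins.

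Let $\mathcal V$ be the event that every chain satisfies the hypothesis of Lemma 2(b). On $\mathcal V$ the losses are admissible. Moreover, the action formed by the $m$ endpoints $y_\ell$ has total average loss at most $-Y$, where

$$Y=\frac{\tau}{12}\sum_u|\Xi_u|\le T.$$

A sum of $k\ge1$ fair signs has expected absolute value at least $\max\{1,\sqrt{k/2}\}$. Thus

$$\mathbb EY\ge\max\left\{\tfrac1{12},\ \tfrac1{24}\sqrt{E\tau T}\right\}.\tag{9}$$

*An ideal game.* Call a layer visible if its index is at most one or its epoch has begun. Run the same algorithm with an oracle that optimizes only over the visible layers of each chain. If the algorithm attempts more than $Q$ calls or has no defined move, let the affected agent play zero from then on. Clip the average loss of $i_0$ in each round to $[-1,1]$.

The visible layers do not depend on the segment signs of the current or later epochs. A segment's sign also cannot reach $i_0$ in time to affect its play in that segment. The sign is therefore independent of the pair formed by $u$ and $i_0$'s action. Clipping is odd, so the ideal loss has expectation zero.

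*Coupling.* If $\ell=1$, the two games coincide and $\mathcal V$ always holds. Suppose $\ell\ge2$, so that $n\ge8q\ell^2$. In the ideal game, a query is independent of the vector $u$ of each layer that is still invisible. Let $x$ be the query's component in that layer's chain. For $x\ne0$, Hoeffding's inequality gives

$$\Pr\big(|\langle u,x\rangle|\ge n\|x\|_\infty/\ell\big)\le2e^{-n/(2\ell^2)}\le2e^{-q}.$$

For $x=0$, both oracles return $e_1$ in that chain, because every other point has first coordinate less than one. By Lemma 2(a) and a union bound over the first $Q$ calls, the games agree except with probability $2Qde^{-q}$.

Hoeffding's inequality also gives $\Pr(\mathcal V^c)\le2m\ell^2e^{-n/(8\ell^2)}\le2de^{-q}$. The total failure probability is at most $1/(250T)$.

*Conclusion.* Outside the failure event, the regret of $i_0$ against the endpoint action is at least its ideal loss plus $Y$. On $\mathcal V$ this regret is always at least $-2T$, and the ideal loss plus $Y$ is at most $2T$. Averaging over instances gives

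$$\mathbb E[\mathbf 1_{\mathcal V}\,\mathrm{Reg}_T]\ge\mathbb EY-\frac{4T}{250T}\ge\tfrac12\mathbb EY .$$

Some admissible instance therefore has regret at least $\frac12\mathbb EY$. Since $E\tau\ge\frac12\min\{m\ell D,T\}$, (9) implies (8). $\square$

For example, take $N=1$, $K=6d^2$, and $T=d$. Exponential weights has regret $O(\sqrt{T\log d})$. Coming within polylogarithmic factors of this requires $\log Q\ge d/\mathrm{polylog}(d)$.

A polynomial gap remains when the optimizer is public. The proof is in Appendix C.

**Theorem 4 (Explicit optimizers).** *Assume there is an injective one-way function secure against polynomial-size circuits. Then there are $\gamma>0$ and a deterministic polynomial-time program $\mathsf{Opt}$ with the following property. Fix a polynomial-time distributed algorithm in the bit model, and graphs and horizons with $N,T\le\mathrm{poly}(d)$. For infinitely many $d$, there are a string $\omega$ of length $\mathrm{poly}(d)$, a set $\mathcal A\subset\mathbb Q^d$ of at most $6d^2$ actions, and admissible losses such that:*

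- *$\mathsf{Opt}(\omega,x)$ maximizes $\langle a,x\rangle$ over $\mathcal A$ for every rational $x$;*
- *the algorithm, given $\omega$ and full information, has $\mathrm{Reg}_T\ge c\min\{T,d^\gamma\sqrt{DT}\}$.*

## 4 Gaussian Stability With a Tuned Covariance

The program (5) controls two kinds of movement. The floor $S\succeq\sigma I$ limits the response to true losses. The log-determinant limits the response to estimation noise.

**Lemma 5 (Range).** *For every $x$, the minimum in (5) is attained at a unique $S$, and*

$$h(x)-RL\le\Phi(x)\le h(x)+2R,\qquad \operatorname{tr}S\le\Gamma:=2R(2+L)/\varepsilon .$$

*Proof.* By (3), $U(x,\sigma I)\le h(x)+\sigma w+\varepsilon d\sigma\le h(x)+2R$. For $s>0$, the inequality $\log y\le y$ gives

$$\lambda\log\frac s\sigma\le\frac{\varepsilon s}2+\lambda\log\frac{2\lambda}{\varepsilon\sigma}\le\frac{\varepsilon s}2+\lambda L .$$

Here we used $2\lambda/(\varepsilon\sigma)\le2w\sqrt T\le P$. Sum over the eigenvalues of $S$, and use $F_S(x)\ge h(x)$ from Jensen's inequality. This yields

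$$U(x,S)\ge h(x)+\tfrac\varepsilon2\operatorname{tr}S-RL.$$

All claims follow from these two bounds and strict convexity. $\square$

For the rest of this section, fix $x$ and its minimizer $S$. Define

$$A=a(x+SG),\qquad H=\nabla^2F_S(x),\qquad\widetilde H=H+\varepsilon S^{-1},\qquad\bar M=\mathbb EAA^\top+\beta I .$$

The function $F_S$ is smooth and convex, with $\nabla F_S(x)=\mathbb EA$. Differentiating the Gaussian density gives $HS=\mathbb EAG^\top$.

**Lemma 6 (Curvature and sampling covariance).**

$$\lambda S^{-2}\preceq\widetilde H,\qquad\lambda\widetilde H\preceq4\bar M,\qquad\lambda\operatorname{tr}(\bar M^{-1}\widetilde H)\le6\log K.\tag{10}$$

*Proof.* For every vector $e$, the direction $ee^\top$ is feasible at $S$. Optimality gives

$$0\le e^\top(SH+\varepsilon I-\lambda S^{-1})e=e^\top S(\widetilde H-\lambda S^{-2})e .$$

Take $e$ to be an eigenvector of the symmetric matrix $\widetilde H-\lambda S^{-2}$. Since $e^\top Se>0$, its eigenvalue is nonnegative. This proves the first claim, which is equivalent to $\lambda\widetilde H^{-1}\preceq S^2$. With $J=HS$, it follows that

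$$\lambda\widetilde H\preceq\widetilde HS^2\widetilde H=(J+\varepsilon I)(J+\varepsilon I)^\top\preceq2JJ^\top+2(\beta/d)I.\tag{11}$$

Let $z_a=\mathbb E[G\mid A=a]$, so that $J=\mathbb EAz_A^\top$. The second-moment matrix of $(A,z_A)$ is positive semidefinite. A Schur complement and Jensen's inequality give

$$J^\top\bar M^{-1}J\preceq\mathbb Ez_Az_A^\top\preceq I.\tag{12}$$

Hence $JJ^\top\preceq\bar M$, and (11) proves the second claim.

For any $a$ of positive probability, Jensen's inequality also gives

$$e^{|z_a|^2}\le\mathbb E\big[e^{\langle z_a,G\rangle}\mid A=a\big]\le\frac{e^{|z_a|^2/2}}{\Pr(A=a)} .$$

Thus $\mathbb E|z_A|^2$ is at most twice the entropy of $A$, and so at most $2\log K$. By (11) and (12), $\lambda\operatorname{tr}(\bar M^{-1}\widetilde H)\le4\log K+2\le6\log K$. $\square$

Define the convex function $\Delta(g)=F_S(x+g)-F_S(x)-\langle\mathbb EA,g\rangle$. Keeping $S$ fixed in (5) gives

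$$\Phi(x+g)\le\Phi(x)+\langle\mathbb EA,g\rangle+\Delta(g).\tag{13}$$

Since $|h(y+g)-h(y)|\le\|g\|_{\mathcal A}$, we always have $\Delta(g)\le2\|g\|_{\mathcal A}$.

**Lemma 7 (Two stability bounds).** *For every $g\ne0$,*

$$\Delta(g)\le\frac{\|g\|_{\mathcal A}^2}{2\sigma},\tag{14}$$

$$\Delta(g)\le4g^\top\widetilde Hg+4\|g\|_{\mathcal A}\exp\left(-\frac{\lambda}{2g^\top\widetilde Hg}\right).\tag{15}$$

*The bound (14) holds for every $\sigma>0$ and every $S\succeq\sigma I$, optimal or not.*

*Proof.* Put $f(t)=F_S(x+tg)$ and $s=|S^{-1}g|$. Then $\Delta(g)\le\frac12\max_{t\in[0,1]}f''(t)$. By (3),

$$f''(t)=\mathbb E\big[\langle a(x+tg+SG),g\rangle\langle G,S^{-1}g\rangle\big]\le\|g\|_{\mathcal A}\,s\le\|g\|_{\mathcal A}^2/\sigma .$$

This proves (14).

Lemma 6 gives $s^2\le g^\top\widetilde Hg/\lambda$. For (15), it therefore suffices to show

$$\Delta(g)\le4g^\top Hg+4\|g\|_{\mathcal A}e^{-1/(2s^2)}.$$

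If $s>1$, this follows from $\Delta(g)\le2\|g\|_{\mathcal A}$. Suppose $s\le1$. Let $G_\perp$ be the component of $G$ orthogonal to $S^{-1}g$, and put

$$\psi(z)=\mathbb E\,h(x+SG_\perp+zg/s).$$

This function is convex and $(\|g\|_{\mathcal A}/s)$-Lipschitz. Its second derivative is a nonnegative measure $\nu$ of mass at most $2\|g\|_{\mathcal A}/s$. With $\varphi$ the standard normal density,

$$f''(t)=s^2\int\varphi(z-ts)\,\nu(dz).$$

For $|z|\le1+1/s$, we have $\varphi(z-ts)\le e^2\varphi(z)$. For all other $z$, we have $\varphi(z-ts)\le\varphi(1/s)$. Hence

$$f''(t)\le e^2f''(0)+\|g\|_{\mathcal A}e^{-1/(2s^2)}.$$

Since $f''(0)=g^\top Hg$ and $e^2/2<4$, the claim follows. $\square$

Bound (15) is useful only for small increments. As in Dewasurendra (2026), it suffices that the pooled increment is small.

**Lemma 8 (Pooled Gaussian stability).** *Fix the sampling distributions of one block. Suppose $M(p_i)\succeq\bar M/2$ and $M(p_i)\succeq\beta I$ for all $i$. Then $Z=N^{-1}\sum_{i,t}\widehat\theta_t(i)$ satisfies*

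$$\mathbb E\Delta(-Z)\le\frac BR\left(Bw+\frac{96\,d\log K}N\right)+\frac BT.\tag{16}$$

*Proof.* Write $Z=\mu+\xi$ with $\mu=\mathbb EZ$. Then $\|\mu\|_{\mathcal A}\le B$, and (6) gives $\|\xi\|_{\mathcal A}\le2BP^2$. Put $W=(\widetilde H/\lambda)^{1/2}\xi$. Convexity and Lemma 7 give

$$\Delta(-Z)\le\tfrac12\Delta(-2\mu)+\tfrac12\Delta(-2\xi)\le\frac{B^2}\sigma+8\lambda|W|^2+8BP^2e^{-1/(8|W|^2)}.\tag{17}$$

The vector $W$ is a sum of $NB$ independent centered vectors. Each estimate satisfies $\mathbb E\widehat\theta\widehat\theta^\top\preceq M(p_i)^{-1}\preceq2\bar M^{-1}$. By (10) and (4),

$$\mathbb E|W|^2\le v:=\frac{12B\log K}{N\lambda^2}=12\cdot\frac{B\log K}R\cdot\frac{d^2}{NR}\le\frac{12}{C_0^2L^3}.$$

By (10), we also have $\lambda\widehat\theta^\top\widetilde H\widehat\theta\le8\widehat\theta^\top M(p_i)\widehat\theta\le8w^2/\beta$. Each centered summand of $W$ thus has norm at most $b$, where

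$$b^2=\frac{32w^2}{N^2\lambda^2\beta}=32\cdot\frac{w^2T}{NR^2}\cdot\frac{d^2}{NR}\le\frac{7000}{C_0^3L^3}.$$

The last step uses $w^2\le216\,d\log K$.

Bernstein's inequality in Euclidean space (Pinelis, 1994) states that

$$\Pr(|W|\ge r)\le2\exp\left(-\frac{r^2}{2v+2br/3}\right).$$

At $r=1/(7\sqrt L)$, this is at most $2P^{-6}$ when $C_0$ is large. Therefore $\mathbb Ee^{-1/(8|W|^2)}\le3P^{-6}$. Take expectations in (17) and use $24P^{-4}\le1/T$. $\square$

## 5 Minimax Regret

The *ghost state* $x$ of a block is minus the sum of the exact pooled estimates $Z$ from earlier blocks of the same parity. Define $A$ and $\bar M$ from $x$ as in Section 4. Appendix B proves that the agents track this state.

**Lemma 9 (Local and ghost policies).** *Condition on all earlier blocks. For each agent $i$, with probability at least $1-P^{-6}$,*

$$|\mathbb E_{a\sim q_i}a-\mathbb EA|\le1/T\qquad\text{and}\qquad M(p_i)\succeq\bar M/2.\tag{18}$$

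**Theorem 10 (Oracle-efficient upper bound).** *For any averaging time $B$, the algorithm of Section 2 is oracle-efficient, sends messages of $O(d)$ scalars, and satisfies*

$$\mathrm{Reg}_T\le CL\left[\sqrt{T\left(B\sqrt{d\log K}+\frac{d\log K}N\right)}+B\log K+\frac{L^3d^2}N\right].\tag{19}$$

*Proof.* Efficiency and message size follow from the protocol. We show that the regret is $O(RL)$. This is immediate if $R>T/2$. Otherwise $B\le T$. Pad the last block with zero losses, so that there are at most $2T/B$ blocks.

Fix a parity and a comparator $a^\star$. Index the blocks of this parity by $j$, and write $\bar a_j$ for the ghost mean $\mathbb EA$ at state $x_j$. We have $x_1=0$ and $x_{j+1}=x_j-Z_j$. Telescoping (13) and applying Lemma 5 gives

$$\sum_j\langle\bar a_j-a^\star,Z_j\rangle\le2R+RL+\sum_j\Delta_j(-Z_j).\tag{20}$$

By unbiasedness, the expectation of the left side is the true regret of the ghost means on these blocks.

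Lemma 8 applies when (18) holds for all agents. In each block the complementary event has probability at most $NP^{-6}$, and on it $\Delta_j(-Z_j)\le2BP^2$ by (6). Summing over both parities,

$$\mathbb E\sum_j\Delta_j(-Z_j)\le\frac{2T}R\left(Bw+\frac{96\,d\log K}N\right)+2+4TNP^{-4}=O(R).$$

Finally, compare agent $i$ with the ghost. On (18), their expected losses differ by at most $2\beta+1/T$ per round, because $|\bar\theta_t|\le1$. Otherwise they differ by at most $2$. The total expected difference is at most $2R+2$. Together with (20), this proves (19). $\square$

**Corollary 11 (Oracle-efficient minimax rate).** *Let $6d^2\le K\le e^d$ and $T\ge d^3/N$. On every connected graph, the best worst-case regret of an oracle-efficient algorithm is*

$$\widetilde\Theta\left(\min\left\{T,\ \sqrt{\left(D\sqrt{d\log K}+\frac{d\log K}N\right)T}\right\}\right).\tag{21}$$

*Proof.* Use Theorem 10 with $B=2D$. The horizon condition gives $d^2/N\le\sqrt{dT/N}$. If $D\sqrt{d\log K}>T$, the trivial bound $2T$ suffices. Otherwise

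$$D\log K\le D\sqrt{d\log K}\le\big(TD\sqrt{d\log K}\big)^{1/2}.$$

Both additive terms in (19) are therefore absorbed. For the lower bound, Theorem 3 supplies the communication term and Proposition 13 in Appendix D supplies the bandit term. $\square$

With gossip alone, the same rate holds whenever $\rho^{-1/2}=\widetilde O(D)$. Paths, cycles, and grids are examples.

**Corollary 12 (One learner with full information).** *For $6d^2\le K\le e^d$ and every $T$, the best oracle-efficient regret is $\widetilde\Theta(\min\{T,(d\log K)^{1/4}\sqrt T\})$. After preprocessing, one oracle call per round attains it.*

*Proof.* Theorem 3 gives the lower bound. For the upper bound, play $a(\sigma G_t-\sum_{s<t}\theta_s)$ with fresh Gaussian vectors $G_t$. We have $F_{\sigma I}\ge h$ and $F_{\sigma I}(0)\le\sigma w$. Telescoping $F_{\sigma I}$ with (14) bounds the regret by $\sigma w+T/(2\sigma)+2$. Take $\sigma=\sqrt{T/(2w)}$. $\square$

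## 6 Discussion

Oracle access affects the two terms of (1) differently. The bandit term depends on a trace, which Lemma 6 bounds by the entropy of the played action. No action needs to be listed for this bound to hold. The communication term depends on the worst loss direction, and the adversary can choose a direction that exposes a previously invisible action. For one bandit learner, estimation noise dominates this cost. Pooling reduces the noise until the cost appears.

Three questions remain. Our hard sets are not binary, so a smaller communication term may be possible for subsets of $\{0,1\}^d$. Theorem 4 gives some positive exponent, and we do not know whether it can be $1/4$. Finally, the term $d^2/N$ leaves short bandit horizons unresolved. We have not tried to optimize the polynomial running time.

## A Computing the Gaussian Design

*Proof of Lemma 1.* With $O(d^2\log 2d)$ calls, one can find $d$ actions that express every action with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). Start with $\pi$ uniform on them. Every leverage $a^\top M(\pi)^{-1}a$ is then at most $4d^2$. By the arithmetic–geometric mean inequality, no distribution on $\mathcal A$ has a determinant more than $(4d)^d$ times the initial one.

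Write $M=M(\pi)$. A probe draws $G$ and uses two calls to find an action $a$ maximizing $|\langle a,M^{-1/2}G\rangle|$. If its leverage exceeds $4d$, replace $\pi$ by $(d\pi+\delta_a)/(d+1)$. This multiplies the determinant by at least $5(1+1/d)^{-d}\ge5/e$. There are thus at most $2d\log(4d)$ updates.

Stop after $C\log(2dT)$ consecutive probes without an update. By a union bound over the designs visited, with probability at least $1-1/T$ a probe of the final design causes an update with probability at most $1/4$. Assume this.

Let $r=\sqrt{8d\log(8K)}$. With probability at least $3/4$, all actions of leverage at most $4d$ satisfy $|\langle a,M^{-1/2}G\rangle|\le r$. Hence $X=\|M^{-1/2}G\|_{\mathcal A}$ is at most $r$ with probability at least $1/2$.

A standard normal variable lies in $[-1/2,1/2]$ with probability less than $1/2$. Therefore $|M^{-1/2}a|\le2r$ for every action, and $X$ is a $2r$-Lipschitz function of $G$. The Gaussian Poincaré inequality bounds its standard deviation by $2r$. A mean and a median differ by at most one standard deviation, so $\mathbb EX\le3r=w$.

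Finally, when $M(\pi)=I$, we have $|\theta|^2=\mathbb E_{a\sim\pi}\langle a,\theta\rangle^2\le\|\theta\|_{\mathcal A}^2$. $\square$

## B Local and Ghost Policies

*Proof of Lemma 9.* Since $1\le R\le T/2$, each of $\sigma,\lambda,\beta,\varepsilon,\Gamma$ lies between $P^{-C}$ and $P^C$. In this proof, $C$ never depends on $C_1$.

Each local block sum has norm at most $Bw/\beta$. The accumulated averaging errors therefore give $|x_i-x|\le P^{C-C_1}$.

The agent runs averaged projected stochastic gradient descent on $\{S':\sigma I\preceq S'\preceq\Gamma I\}$. This set contains the ghost minimizer $S$ by Lemma 5, and projection onto it clips eigenvalues. An unbiased gradient of $U(x_i,\cdot)$ at $S'$ is

$$\tfrac12(aG^\top+Ga^\top)+\varepsilon I-\lambda S'^{-1},\qquad a=a(x_i+S'G).$$

After $k$ steps with a suitable constant step size, the expected suboptimality is at most the diameter times the root mean square gradient bound, divided by $\sqrt k$ (Nemirovski et al., 2009). Both factors are at most $P^C$. Since $U$ is $w$-Lipschitz in its first argument,

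$$\mathbb E[U(x,S_i)-U(x,S)]\le P^{C-C_1/2}.$$

The log-determinant makes $U(x,\cdot)$ strongly convex on this set in Frobenius norm, with modulus $\lambda/\Gamma^2$. Hence $\mathbb E\|S_i-S\|_F\le P^{C-C_1/4}$.

Move linearly from $(x,S)$ to $(x_i,S_i)$. At an intermediate matrix $S'$, the derivative of the Gaussian log-density is

$$\langle G,S'^{-1}(x_i-x)\rangle+G^\top S'^{-1}(S_i-S)G-\operatorname{tr}\big(S'^{-1}(S_i-S)\big).$$

Its $L^2$ norm is at most $(|x_i-x|+\sqrt2\|S_i-S\|_F)/\sigma$. Integrating along the path shows that this quantity bounds the total variation between the laws of $x_i+S_iG$ and $x+SG$.

Actions have norm at most $w$, so the first two moments of the oracle's answer change by at most $2w^2$ times this distance. Sampling adds expected error at most $w^2P^{-C_1/2}$.

For large $C_1$, Markov's inequality now shows that, with probability at least $1-P^{-6}$, the mean error is at most $1/T$ and $\|M(q_i)-\mathbb EAA^\top\|_F\le\beta/2$. On this event, $\beta\le1/2$ gives $M(p_i)\succeq\frac12M(q_i)+\beta I\succeq\bar M/2$. $\square$

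## C A Public Optimizer That Hides Its Actions

We use two published facts.

First, concatenating Reed–Solomon and Hadamard codes gives a polynomial-time encoding $\mathsf{Enc}:\{0,1\}^{k^2}\to\{\pm1\}^n$ with $k\le n\le\mathrm{poly}(k)$. Given $y\in\{\pm1\}^n$, a deterministic polynomial-time decoder lists all $z$ with $\langle\mathsf{Enc}(z),y\rangle\ge n/(2k)$ (Guruswami and Sudan, 2000).

Second, let $f$ be an injective one-way function and let $r,v\in\{0,1\}^k$ be uniform. The *commitment* $(f(r),v,\langle r,v\rangle\oplus b)$ to a bit $b$ can be opened with the key $r$. Without $r$, commitments to $0$ and $1$ are computationally indistinguishable (Goldreich and Levin, 1989).

*Proof of Theorem 4.* Use the construction of Theorem 3 with one chain, $\ell=k$, and $d=n$. Keep its epochs, losses, and signs. Draw independent keys $r_1,\dots,r_k$ and replace the random directions by

$$u_j=\mathsf{Enc}(r_1,\dots,r_j,0,\dots,0).$$

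The string $\omega$ consists of $k$ commitments. The $j$th commits to $s_{j-1}$ under the key $r_j$, where $s_0=1$.

*Admissibility.* For $i<j$, only polynomially many messages have codewords whose inner product with $u_i$ is at least $n/(2k)$ in absolute value. The key $r_j$ is independent of $u_i$. Thus the event $\mathcal V$ fails with probability at most $\mathrm{poly}(k)2^{-k}$.

*The optimizer.* On $x=0$, return $e_1$. Otherwise normalize so that $\|x\|_\infty=1$. The vector $x$ is the average of the threshold vectors $\operatorname{sign}(x-t\mathbf 1)$ over uniform $t\in[-1,1]$. There are at most $n+1$ such vectors. Decode each of them and its negative. The resulting list contains the message of every $u_j$ with $|\langle u_j,x\rangle|\ge n/k$.

For each listed message and each $j$, apply $f$ to its first $j$ blocks and compare the results with the first $j$ commitments. By injectivity, agreement means that these blocks are $r_1,\dots,r_j$. They determine $u_1,\dots,u_j$ and $s_1,\dots,s_{j-1}$, and hence $\mathcal L_j$. Return the best point in $\mathcal L_0$ and the recovered layers. By Lemma 2(a), it is a maximizer over the whole chain.

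*The regret.* Fix a round in epoch $j$. Up to this round, the keys $r_{j+1},\dots,r_k$ occur only in their own commitments. Replace these, one at a time, by commitments to a fixed bit. The clipped loss of $i_0$ in this round is bounded and computable by a polynomial-size circuit. Its expectation therefore changes by $k^{-\omega(1)}$.

After the replacement, the public string is independent of the segment signs of epoch $j$. The expected clipped loss is then zero, as in the ideal game of Theorem 3.

Summing over the polynomially many rounds gives $\mathbb E[\mathbf 1_{\mathcal V}\mathrm{Reg}_T]\ge\mathbb EY-o(1)$. By (9), some admissible instance has regret at least $c\min\{T,\sqrt{kDT}\}$ for all large $k$. Since $d\le\mathrm{poly}(k)$, we have $\sqrt k\ge d^\gamma$ for a constant $\gamma>0$. $\square$

## D The Statistical Term

For completeness, we prove the second term of (21) on every graph. The proof is the standard averaging argument of Auer et al. (2002). See also Qiu et al. (2026).

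**Proposition 13.** *Let $6d^2\le K\le e^d$. Even with a known action set and unlimited computation, every algorithm has an instance with*

$$\mathrm{Reg}_T\ge c\min\left\{T,\sqrt{\frac{dT\log K}{N\log d}}\right\}.$$

*Proof.* Take $m$ and $n$ from Theorem 3, and let $\mathcal A=\{e_1,\dots,e_n\}^m$. Plant a uniformly random coordinate in each of the $m$ groups. Put $\delta=\min\{\frac12,\frac m4\sqrt{n/(NT)}\}$.

Independently for each agent and round, choose one group uniformly. Fill it with independent signs, with mean $-\delta$ at the planted coordinate and mean zero elsewhere. Set the other groups to zero. An observed loss is then a sign whose mean is $-\delta/m$ times the number of planted coordinates played.

Fix a group, and compare with the law in which its bias is removed. Each play of its planted coordinate contributes at most $2\delta^2/m^2$ to the Kullback–Leibler divergence from this law. Averaged over that coordinate, the divergence between the joint transcripts is at most $2NT\delta^2/(nm^2)\le1/8$.

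By Pinsker's inequality, a fixed agent plays the planted coordinate in at most $(1/n+1/4)T\le3T/4$ rounds in expectation. Summing over groups gives regret at least $\delta T/4$. The claim follows from $m^2n\ge md/2$. $\square$
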